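# The Class of Arbitrage-Free Additive Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Lian and Zhang (2023) build high dimensional dynamic covariance matrices from a factor model whose intercepts and loadings are additive functions of $q$ lagged factors, and use the model for portfolio allocation. We ask which of these models are free of arbitrage. In a large random cross-section with pervasive loadings, absence of arbitrage makes each intercept the inner product of the loadings with a common pricing function $\nu$, and such products are seldom additive. For $q\ge2$ we show that, modulo a space whose dimension is bounded in terms of $q$ alone, every solution is a sum of solutions involving one lagged factor each. If $\nu$ is analytic and its range has affine dimension $k$, that space has dimension at most $k(k+1)$, and the general solution contains at most $q(q-k)+s(1)+\cdots+s(k)$ arbitrary functions, where $s(i)$ is the binary digit sum of $i$. Both bounds are sharp. If, in addition, fixing one lagged factor does not confine $\nu$ to a hyperplane, the model is a static factor model with at most $q(q+1)$ factors. In that case, under regularity conditions and with $n$ observations on at least $n^{1/2}$ assets, pooled spline fits estimate the loadings with mean squared error of order $n^{-1}$, in place of $n^{-4/5}$.

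**Keywords** Additive Structure · Arbitrage Pricing · Factor Models · High Dimensional Dynamic Covariance Matrices · Reduced Rank Estimation

**Mathematics Subject Classification (2020)** 62H12 · 62G05 · 91G10 · 39B22

## 1 Introduction

Factor models are a standard route to the large covariance matrices needed in portfolio allocation. Constant loadings on observable factors were treated in [8], and loadings driven by a single index of the lagged factors in [12]. Yang, Lian and Zhang [17] take both the intercepts and the loadings to be additive functions of the lagged factors. This avoids the curse of dimensionality, and supplies both the conditional mean and the conditional covariance matrix in Markowitz's formula.

A model for both moments also determines how well an investor can do. Unless the intercepts are suitably tied to the loadings, the best Sharpe ratio diverges with the number of assets, see [16, 6]. The required tie is multiplicative: the intercept must equal the loadings times a function $\nu$ of the state, common to all assets. It is therefore natural to ask how much of the additive model survives when arbitrage is ruled out.

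The closest earlier work is parametric. Gagliardini, Ossola and Scaillet [11] derive the pricing restriction for conditional factor models. They take the loadings and $\nu$ linear in the instruments, and add the resulting cross-products to the intercept. Bakalli, Guerrier and Scaillet [3] show that careless deletion of such terms builds arbitrage into the model. Similar questions about families of yield curves are studied in [4, 9]. On the algebraic side, the theory of linear spaces of singular matrices [1, 7] shows that coefficients *affine* in the state allow at most $q(q+1)/2$ linearly independent assets, when the loadings have full rank and $\nu$ does not lie in a hyperplane. That theory does not cover additive coefficients, whose values form a sum of curves. We know of no earlier treatment of this case.

We show that the general solution consists of assets that react to a single lagged factor, together with boundedly many others. For analytic $\nu$ we obtain sharp bounds on the size of both parts. With three factors, an asset in [17] carries twelve unknown univariate functions. Absence of arbitrage leaves at most 9, 7, 5 or 4 of them, according as the range of $\nu$ has affine dimension 0, 1, 2 or 3. It leaves none when $\nu$ is fully varying in the sense of Section 2, and the market then has at most twelve static factors. This makes parametric rates available for the loadings in large cross-sections.

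Section 2 sets out the model and the pricing restriction. Section 3 gives the structure theorems, and Section 4 the estimation procedure and its asymptotic properties. Section 5 contains the examples which show that the bounds are sharp. The remaining proofs are in the Appendix.

## 2 Arbitrage-free additive models

Fix $q\ge2$ and let $J=[0,1]^q$. Let $\mathcal A$ be the space of continuous additive maps from $J$ to $\mathbb R^{q+1}$, that is, sums of $q$ continuous maps each depending on one coordinate. The model of [17] for the excess returns $\mathbf Y_t=(y_{1,t},\dots,y_{p,t})^{\rm T}$ is

$$y_{j,t}=a_j(\mathbf X_{t-1})+c_j(\mathbf X_{t-1})^{\rm T}\mathbf X_t+\epsilon_{j,t},\qquad m_j=(a_j,c_j^{\rm T})^{\rm T}\in\mathcal A. \tag{2.1}$$

Write $\mathbf a=(a_1,\dots,a_p)^{\rm T}$ and $\mathbf C=(c_1,\dots,c_p)^{\rm T}$. We use the following conditions.

**(C1)** $\{\mathbf X_t\}$ is a stationary Markov chain on $J$ whose transition density takes values in $[\pi_0,1/\pi_0]$, for some $\pi_0\in(0,1)$.

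**(C2)** $m_1,m_2,\dots$ are i.i.d. and bounded by a constant, and $E\{c_1(x)c_1(x)^{\rm T}\}$ is nonsingular for every $x\in J$.

**(C3)** The series $\{\epsilon_{j,t}\}_t$, $j\ge1$, are independent martingale difference sequences. Their fourth moments are uniformly bounded, and their conditional variances $\sigma^2_{j,t}$ are bounded below by a positive constant. The three collections $\{\mathbf X_t\}$, $\{m_j\}$ and $\{\epsilon_{j,t}\}$ are independent.

Condition (C2) samples the assets from a population, as in [11], and makes the factors pervasive. Condition (C3) allows GARCH errors.

Let $\mathcal F_t$ be generated by the $m_j$ and by the factors and errors up to time $t$. Put $\boldsymbol\mu_t=E(\mathbf Y_t|\mathcal F_{t-1})$ and

$$\mathbf M_t={\rm cov}(\mathbf Y_t|\mathcal F_{t-1})=\mathbf C(\mathbf X_{t-1})\boldsymbol\Sigma_x(\mathbf X_{t-1})\mathbf C(\mathbf X_{t-1})^{\rm T}+\boldsymbol\Sigma_{0,t},$$

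where $\boldsymbol\Sigma_x(\mathbf X_{t-1})={\rm cov}(\mathbf X_t|\mathbf X_{t-1})$ and $\boldsymbol\Sigma_{0,t}={\rm diag}(\sigma_{1,t}^2,\dots,\sigma_{p,t}^2)$. The supremum of the squared conditional Sharpe ratio over all portfolios is $S_{p,t}^2=\boldsymbol\mu_t^{\rm T}\mathbf M_t^{-1}\boldsymbol\mu_t$. We call the model *arbitrage-free* if $S^2_{p,t}=O_P(1)$ as $p\to\infty$, for each $t$. Our starting point is a version of the known pricing restriction [16, 6, 11].

**Proposition 1** *Under (C1)–(C3), the model is arbitrage-free if and only if there is a continuous nonrandom $\nu:J\to\mathbb R^q$ such that, almost surely, every $m_j$ solves*

$$a(x)=c(x)^{\rm T}\nu(x),\qquad x\in J. \tag{2.2}$$

*Otherwise $p/S_{p,t}^2=O_P(1)$ on an event of positive probability.*

We call $\nu$ the *pricing function*. With $v=(-1,\nu^{\rm T})^{\rm T}$, the assets permitted by $\nu$ form the vector space

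$$V=\{m\in\mathcal A:\ m(x)^{\rm T}v(x)=0\ \text{for all }x\in J\}.$$

A continuous $\nu$ is *attainable* if, at every $x$, the loadings $c(x)$ of the members of $V$ span $\mathbb R^q$. These are exactly the pricing functions of arbitrage-free models satisfying (C1)–(C3). Necessity follows from (C2). For sufficiency, compactness gives finitely many members of $V$ whose loadings span everywhere, and we combine them with independent uniform weights.

Let $V_l$ consist of the members of $V$ that depend on $x_l$ only. These are explicit: they are the continuous maps $m$ with $m(u)\in\mathcal N_l(u)$ for all $u\in[0,1]$, where

$$\mathcal N_l(u)=\{v(x):x_l=u\}^{\perp}.$$

We describe $V$ through

$$\kappa=\dim\{V/(V_1+\cdots+V_q)\},\qquad \rho_l=\min_u\dim\mathcal N_l(u),$$

and write $k$ for the dimension of the affine hull of $\nu(J)$. We say that $\nu$ is *fully varying* if, for each $l$, $\mathcal N_l(u)=\{0\}$ for a dense set of $u$. For such $u$, fixing $x_l=u$ does not confine $\nu$ to an affine hyperplane. *Analytic* means real analytic on a neighbourhood of $J$.

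**Remark 1** The risk premia are $\nu(x)+E(\mathbf X_t|\mathbf X_{t-1}=x)$. If all the factors are excess returns that themselves obey (2.2), then $\nu=0$ and the intercepts vanish. Our results have content when $\nu$ is not constant, as is typical of factors that are not traded. Even constant risk premia give a nonconstant $\nu$ when the mean of the factors is predictable.

**Remark 2** Suppose $\nu$ is analytic. A minor of finitely many vectors $v(x)$ with $x_l=u$ is analytic in $u$, so $\dim\mathcal N_l(u)=\rho_l$ except at finitely many $u$. Near any other $u$, the space $\mathcal N_l(u)$ has a continuous basis, and a member of $V_l$ is given by $\rho_l$ arbitrary continuous functions. Thus the general solution of (2.2) contains $\rho_1+\cdots+\rho_q$ arbitrary functions and $\kappa$ further constants.

## 3 Structural properties

The first theorem bounds the number of constants.

**Theorem 1** *Let $\nu$ be attainable.*

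*(i) We have $\kappa\le q(q-1)\binom{2q+1}{q}$.*

*(ii) If $\nu$ is analytic, then $\kappa\le k(k+1)$. For each $k=0,\dots,q$, equality holds for some attainable polynomial $\nu$.*

*(iii) There is an attainable, infinitely differentiable $\nu$ with $\kappa\ge2^{\lfloor q/2\rfloor-1}-q-1$.*

The largest possible $\kappa$ is therefore quadratic in $q$ for analytic pricing functions and exponential in $q$ for smooth ones. The second theorem bounds the number of arbitrary functions. Let $s(i)$ be the number of ones in the binary expansion of $i$.

**Theorem 2** *If $\nu$ is attainable and analytic, then*

$$\rho_1+\cdots+\rho_q\le q(q-k)+\sum_{i=1}^k s(i).$$

*For each $k=0,\dots,q$, equality holds for some attainable polynomial $\nu$.*

This bound decreases strictly in $k$. In particular, if more than $q^2-q+1$ of the $q^2$ component functions of the loadings remain free, an analytic $\nu$ must be constant.

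Analyticity is needed only to make the bounds global. A *box* is a product of $q$ nondegenerate closed intervals.

**Proposition 2** *If $\nu$ is attainable, every box in $J$ contains a box on which the upper bounds of Theorem 1(ii) and Theorem 2 hold, with $\kappa$, $k$ and the $\rho_l$ defined relative to that box.*

The next theorem says when the model ceases to be nonparametric across assets.

**Theorem 3** *Suppose (C1)–(C3) hold and the model is arbitrage-free. Then $V$ has finite dimension if and only if $\nu$ is fully varying. In that case*

$$\mathbf Y_t=\boldsymbol\Theta\,\mathbf G(\mathbf X_{t-1},\mathbf X_t)+\boldsymbol\epsilon_t, \tag{3.1}$$

*where the $p\times\kappa$ matrix $\boldsymbol\Theta$ is constant in time and the map $\mathbf G$ does not depend on $p$. If $\nu$ is also analytic, (3.1) has at most $q(q+1)$ factors. This bound is attained by a model whose unconditional covariance matrix, given the $m_j$, has exactly $q(q+1)$ eigenvalues of order $p$.*

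**Remark 3** The restriction comes from making the intercept and the loadings additive together. Additive loadings alone are compatible with every continuous $\nu$, since one may define $a=c^{\rm T}\nu$. If $\nu$ is additive, this only requires pairwise interactions in the intercept, and it leaves the form of $\mathbf M_t$ unchanged.

## 4 Estimation procedure and asymptotic properties

Theorem 3 suggests pooling the assets. Reduced rank estimation is well established, see [5, 15]. Here the low rank follows from absence of arbitrage, and an upper bound for it is known in advance.

Suppose $(\mathbf X_t,\mathbf Y_t)$, $t=1,\dots,n$, are observed, and $p=p_n\to\infty$. Let $\mathcal S\subset\mathcal A$ consist of the maps whose components are linear splines on $\mathcal K$ equal intervals. Fix an integer $r$.

1. As in [17], estimate each $m_j$ by least squares over $\mathcal S$. We use $t=2,\dots,n-1$. Denote the estimators by $\hat m_j$, and the $(n-2)\times p$ matrix of fitted values by $\hat{\mathbf F}$.
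2. Let the columns of $\mathbf U$ be the $r$ leading right singular vectors of $\hat{\mathbf F}$. Set $\tilde m_j=\sum_i(\mathbf U\mathbf U^{\rm T})_{ji}\hat m_i$, and let $\tilde{\mathbf C}$ be the corresponding loading matrix.
3. Given estimators $\hat{\boldsymbol\Sigma}_x$ of $\boldsymbol\Sigma_x(\mathbf X_n)$ and $\hat{\boldsymbol\Sigma}_0$ of $\boldsymbol\Sigma_{0,n+1}$, estimate $\mathbf M=\mathbf M_{n+1}$ by
$$\tilde{\mathbf M}=\tilde{\mathbf C}(\mathbf X_n)\hat{\boldsymbol\Sigma}_x\tilde{\mathbf C}(\mathbf X_n)^{\rm T}+\hat{\boldsymbol\Sigma}_0.$$

The procedure does not use $\nu$. We measure error by the entropy loss norm $\|\mathbf A\|_\Sigma=p^{-1/2}\|\mathbf M^{-1/2}\mathbf A\mathbf M^{-1/2}\|_F$, and add one condition.

**(C4)** The components of the $m_j$ have continuous second derivatives bounded by a constant, and $\mathcal K^2/n\to0$.

**Theorem 4** *Suppose (C1)–(C4) hold, the model is arbitrage-free, $\nu$ is fully varying and $r\ge\kappa$. For analytic $\nu$, the choice $r=q(q+1)$ suffices. Then*

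$$\frac1p\sum_{j=1}^p\int_J\|\tilde m_j-m_j\|^2dx=O_P(\delta_n),\qquad \delta_n=\frac1n+\frac{\mathcal K}{n\sqrt p}+\mathcal K^{-4}.$$

*If also $\|\hat{\boldsymbol\Sigma}_x\|_F=O_P(1)$ and*

$$p^{-1}\|\hat{\boldsymbol\Sigma}_x-\boldsymbol\Sigma_x(\mathbf X_n)\|_F^2+p^{-1}\|\hat{\boldsymbol\Sigma}_0-\boldsymbol\Sigma_{0,n+1}\|_F^2=O_P(\xi_n),$$

*then $\|\tilde{\mathbf M}-\mathbf M\|_\Sigma^2=O_P(p\delta_n^2+\delta_n+\xi_n)$.*

**Remark 4** When $p\ge n^{1/2}$ and $\mathcal K\asymp n^{1/4}$, we have $\delta_n\asymp n^{-1}$. The loadings then contribute $pn^{-2}+n^{-1}$ to the loss, as in the constant model of [8]. The corresponding terms in Theorem 1 of [17], which assumes no pricing restriction, are at best $pn^{-8/5}+n^{-4/5}$. We do not analyse the volatility estimators, whose error is carried by $\xi_n$.

## 5 Examples

Examples 1–3 prove the sharpness statements of Section 3. Throughout, $e_i$ is the $i$th unit vector.

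**Example 1 (the largest number of constants).** Let $f(u)=(u,\dots,u^k)^{\rm T}$ and $f_l=f(x_l)$. Let the first $k$ coordinates of $\nu$ be $f_1+f_2$ and the others zero. Since $\nu$ is additive, every constant $c$ is permitted, so $\nu$ is attainable.

For any $b\in\mathbb R^k$ and any $k\times k$ matrix $A$, let the first $k$ loadings be $b+Af_1-A^{\rm T}f_2$ and the others zero. The cross terms cancel in

$$c^{\rm T}\nu=b^{\rm T}(f_1+f_2)+f_1^{\rm T}Af_1-f_2^{\rm T}Af_2,$$

so we obtain a member of $V$. Its first $k$ loadings vanish identically only if $b=0$ and $A=0$. On the other hand, fixing any $x_l$ leaves $x_1$ or $x_2$ free, so the first $k$ loadings of every member of $V_l$ vanish. Hence $\kappa\ge k(k+1)$. For $k=q$, the same observation shows that $\nu$ is fully varying.

**Example 2 (the largest number of functions).** Write $i=\sum_{l=1}^q i_l2^{l-1}$ in binary. Put $\nu_i=\prod_lx_l^{i_l}$ for $1\le i\le k$, and $\nu_i=0$ for $i>k$. With $\nu_0=1$, each $i\le k$ satisfies $\nu_i=x_l\nu_{i-2^{l-1}}$ for some $l$. Together with the equations $\nu_i=0$ for $i>k$, these relations give $q$ members of $V$ with a unit triangular loading matrix. So $\nu$ is attainable.

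On a slice $x_l=u$, the monomials with $i_l=0$ form a basis of the span of $\nu_0,\dots,\nu_k$. Hence $\rho_l=q-k+\#\{i\le k:i_l=1\}$. Summing over $l$ gives equality in Theorem 2.

**Example 3 (a smooth pricing function).** Let $H=\lfloor q/2\rfloor$. Take disjoint closed intervals $I_\omega\subset[0,1]$, indexed by $\omega\in\{-1,1\}^{H-1}$. Let $\phi_\omega\ne0$ be smooth and supported in $I_\omega$. Let $\chi_\omega$ be smooth, equal to one on $I_\omega$ and to zero on the other intervals. Put $\Phi=\sum_\omega\phi_\omega$ and $\eta_h=\sum_\omega\omega_h\chi_\omega$. Define $\nu_1=\Phi(x_1)$, $\nu_2=\Phi(x_2)\nu_1$ and

$$\nu_{2h+1}=\eta_h(x_1)\nu_{2h},\qquad \nu_{2h+2}=\tfrac12\{\nu_{2h}+\eta_h(x_2)\nu_{2h+1}\},\qquad 1\le h<H,$$

with $\nu_q=0$ if $q$ is odd. These equations again give $q$ members of $V$ with a unit triangular loading matrix, so $\nu$ is attainable. Moreover,

$$\nu_{2H}=\Phi(x_1)\Phi(x_2)\prod_{h<H}\frac{1+\eta_h(x_1)\eta_h(x_2)}2=\sum_\omega\phi_\omega(x_1)\phi_\omega(x_2).$$

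Thus, for any $\chi=\sum_\omega\theta_\omega\chi_\omega$, the choice $a=0$, $c=\{\chi(x_1)-\chi(x_2)\}e_{2H}$ belongs to $V$.

If this asset lies in $V_1+\cdots+V_q$, its summand in $V_1$ differs from $(0,\chi(x_1)e_{2H}^{\rm T})^{\rm T}$ by a constant vector. Then

$$\chi(x_1)\nu_{2H}=\sum_\omega\theta_\omega\phi_\omega(x_1)\phi_\omega(x_2)\in{\rm span}\{1,\nu_1,\dots,\nu_q\}.$$

The $2^{H-1}$ products in this sum are linearly independent, so $\theta$ is confined to a subspace of dimension at most $q+1$. Hence $\kappa\ge2^{H-1}-q-1$.

**Example 4 (an additive pricing function).** Let $q\ge3$ and $\nu=\nu(0)+\sum_lf_l(x_l)$, with $f_l$ continuous and $f_l(0)=0$. Suppose the ranges of $f_1$, $f_2$ and $f_3$ each span $\mathbb R^q$. Then the solutions of (2.2) are exactly

$$a=b^{\rm T}\nu,\qquad c=b+A\nu,\qquad b\in\mathbb R^q,\quad A^{\rm T}=-A.$$

These are clearly solutions. Conversely, write $c=c(0)+\sum_lg_l(x_l)$ with $g_l(0)=0$. Additivity of $c^{\rm T}\nu$ means that

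$$g_l(x_l)^{\rm T}f_h(x_h)+g_h(x_h)^{\rm T}f_l(x_l)=0,\qquad l\ne h.$$

Choosing $h\le3$, and values of $f_h$ that form a basis, gives $g_l=A_lf_l$ for constant matrices $A_l$. Therefore $f_h^{\rm T}(A_l+A_h^{\rm T})f_l=0$ for $l\ne h$. Taking $l,h\le3$ shows that $A_1=A_2=A_3=A$ with $A^{\rm T}=-A$. Taking $h=1$ then gives $g_l=Af_l$ for all other $l$.

## Appendix: Proofs of the Theorems

The letter $C$ denotes a positive constant that may change from line to line. Three lemmas are stated and proved at the end.

**Proof of Proposition 1.** Put $\nu=\{E(c_1c_1^{\rm T})\}^{-1}E(c_1a_1)$ and $d=E(a_1-c_1^{\rm T}\nu)^2$. Both are continuous on $J$, and this $\nu$ is the only candidate in (2.2).

If $d\equiv0$, then (2.2) holds almost surely on a countable dense set, hence on $J$. So $\boldsymbol\mu_t=\mathbf C\lambda$, where $\lambda=\nu+E(\mathbf X_t|\mathbf X_{t-1})$ is bounded. By (C1), $\boldsymbol\Sigma_x\succeq(\pi_0/12)\mathbf I_q$. The Cauchy–Schwarz inequality gives $S_{p,t}^2\le\lambda^{\rm T}\boldsymbol\Sigma_x^{-1}\lambda\le C$.

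Otherwise the event $\{d(\mathbf X_{t-1})>0\}$ has positive probability. Condition on $\mathbf X_{t-1}=x$ with $d(x)>0$, and let $\mathbf w$ be the residual vector of the least squares regression of $\mathbf a(x)$ on $\mathbf C(x)$. By the strong law, the regression coefficient tends to $\nu(x)$. Hence $\max_j|w_j|$ stays bounded and $\|\mathbf w\|^2/p\to d(x)$. Since $\mathbf w^{\rm T}\mathbf C(x)=0$,

$$S_{p,t}^2\ge\|\mathbf w\|^4\Big/\sum_jw_j^2\sigma_{j,t}^2.$$

The denominator is $O_P(p)$ by (C3). □

**Proof of Theorem 1.** (i) Fix $l<q$ and write $x=(u,y)$ with $u=x_l$. Take $y^1,\dots,y^L$ from Lemma 1, and require of $m\in V$ that $m(0,y^i)=0$ for all $i$. As $m(x)\perp v(x)$, this amounts to at most $qL$ linear conditions.

If they hold, the component $m^{[l]}(u)=m(u,y)-m(0,y)$, which does not depend on $y$, equals $m(u,y^i)$ for every $i$. It is therefore orthogonal to each $v(u,y^i)$, and so to every $v(u,y)$. Thus $m^{[l]}\in V_l$.

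Impose these conditions for all $l<q$. Then $m-\sum_{l<q}m^{[l]}\in V_q$. So $V_1+\cdots+V_q$ contains a subspace of codimension at most $q(q-1)\binom{2q+1}q$ in $V$.

(ii) Take $z$ and $\Gamma$ from Lemma 2. The space $W={\rm span}\,v(J)$ has dimension $k+1$. Require of $m\in V$ that $m(z_\alpha)\perp W$ for all $\alpha\in\Gamma$. As $m(z_\alpha)\perp v(z_\alpha)$ already, this amounts to at most $k(k+1)$ linear conditions. It suffices to show that they imply $m\in V_1+\cdots+V_q$.

The projection of $m$ on $W^\perp$ belongs to this sum, because its components can be taken with values in $W^\perp$. After subtracting it, we have $m(z_\alpha)=0$ for all $\alpha\in\Gamma$.

We now remove one component at a time. Suppose $l<q$, that $m\in V$ depends only on $x_l,\dots,x_q$, and that $m(z_\alpha)=0$ for $\alpha\in\Gamma_l$. Let $m^{[l]}$ be its $x_l$-component, normalised by $m^{[l]}(z_{l,0})=0$. For $u=(u_1,\dots,u_l)$ and $\alpha\in\Gamma_l$, additivity gives

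$$m(u,z_\alpha^{>l})=m(z_\alpha)+m^{[l]}(u_l)=m^{[l]}(u_l).$$

Hence $m^{[l]}(u_l)\perp v(u,z_\alpha^{>l})$ for all $\alpha\in\Gamma_l$. By Lemma 2(b) and continuity, $m^{[l]}\in V_l$. The difference $m-m^{[l]}$ lies in $V$, depends only on $x_{l+1},\dots,x_q$, and vanishes at $z_\alpha$ for $\alpha\in\Gamma_l\supset\Gamma_{l+1}$. After $q-1$ steps the remainder lies in $V_q$.

Sharpness follows from Example 1, and part (iii) is Example 3. □

**Proof of Theorem 2.** Take $z$ and $\Gamma$ from Lemma 2. The points $z_\alpha$ with $\alpha\in\Gamma$ and $\alpha_l=0$ lie on the slice $x_l=z_{l,0}$, and their images under $v$ are linearly independent. Therefore

$$\rho_l\le q+1-\#\{\alpha\in\Gamma:\alpha_l=0\}=q-k+\#\{\alpha\in\Gamma:\alpha_l\ge1\}.$$

By Lemma 2(a), the sum over $l$ of the last count is the number of pairs $\{\alpha-e_l,\alpha\}$ contained in $\Gamma$. Writing each coordinate in unary embeds $\Gamma$ in a hypercube graph and sends these pairs to edges.

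The edge-isoperimetric theorem [13, 14] states that any $k+1$ vertices of a hypercube span at most $\sum_{i=0}^ks(i)$ edges. This gives the bound, and Example 2 attains it. □

**Proof of Proposition 2.** The two upper bounds used analyticity only through Lemma 2. It is therefore enough to find a box on which $\nu$ is regular, in the sense defined before that lemma.

Shrink the given box until $q$ members of $V$ have an invertible loading matrix throughout it. Let the vector $\psi_l(x_l)$ collect their $x_l$-components. By Cramer's rule, $v$ is a nowhere vanishing scalar function times a vector of polynomials in $\psi_1(x_1),\dots,\psi_q(x_q)$.

For each subinterval $I$ of the $l$th side, consider the ideal of polynomials vanishing on $\psi_l(I)$. By Hilbert's basis theorem, some $I_l$ gives a maximal member of this family of ideals. A polynomial in $\psi_l$ that vanishes on a subinterval of $I_l$ then vanishes on $I_l$.

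On $I_1\times\cdots\times I_q$, a grid minor, viewed as a function of $z_{l,i}$, is a nowhere vanishing function times a polynomial in $\psi_l(z_{l,i})$. So $\nu$ is regular there. □

**Proof of Theorem 3.** If $\nu$ is fully varying, continuity gives $V_l=\{0\}$ for all $l$, so $\dim V=\kappa<\infty$. Let $m^1,\dots,m^\kappa$ be a basis of $V$, and write $m_j=\sum_i\Theta_{ji}m^i$. Then (3.1) holds with $G_i(x,x')=(1,x'^{\rm T})m^i(x)$. For analytic $\nu$, Theorem 1(ii) gives $\kappa\le q(q+1)$.

If $\nu$ is not fully varying, some $\mathcal N_l(u)$ is nonzero throughout an open interval. Choose $u_0$ there at which its dimension is least. Finitely many vectors $v(u_0,y^i)$ form a basis of $\mathcal N_l(u_0)^\perp$, and the $v(u,y^i)$ form a basis of $\mathcal N_l(u)^\perp$ for nearby $u$. So near $u_0$ there is a continuous nonzero choice of a vector in $\mathcal N_l(u)$. Multiplying it by bump functions shows that $\dim V_l=\infty$.

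For the last claim, use Example 1 with $k=q$ and i.i.d. $\Theta_{ji}$ uniform on $[-1,1]$. Then $\boldsymbol\Theta^{\rm T}\boldsymbol\Theta/p\to\mathbf I_\kappa/3$ almost surely. If $a(\mathbf X_{t-1})+c(\mathbf X_{t-1})^{\rm T}\mathbf X_t$ is almost surely constant for a member of $V$, then (C1) gives $c=0$, and (2.2) gives $a=0$. Hence ${\rm cov}(\mathbf G)$ is nonsingular. The error variances are bounded, so the claim follows from Weyl's inequalities. □

**Proof of Theorem 4.** Write the $(n-2)\times p$ matrix of returns as $\mathbf F+\mathbf E$, where $\mathbf E$ contains the errors. By Theorem 3, ${\rm rank}\,\mathbf F\le r$. We have $\hat{\mathbf F}=\mathbf P(\mathbf F+\mathbf E)$, where $\mathbf P=\mathbf Q\mathbf Q^{\rm T}$ and $\mathbf Q$ has $D\le C\mathcal K$ orthonormal columns depending only on the factors.

The fitted values of the $\tilde m_j$ form $\tilde{\mathbf F}=\hat{\mathbf F}\mathbf U\mathbf U^{\rm T}$, a best approximation of rank at most $r$ to $\hat{\mathbf F}$ in operator norm. Hence $\|\tilde{\mathbf F}-\mathbf P\mathbf F\|_{op}\le2\|\mathbf P\mathbf E\|_{op}$. This difference has rank at most $2r$, so

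$$\|\tilde{\mathbf F}-\mathbf P\mathbf F\|_F^2\le8r\|\mathbf P\mathbf E\|_{op}^2. \tag{A.1}$$

Let $\zeta_j$ be the $j$th column of $\mathbf Q^{\rm T}\mathbf E$, and condition on the factors. The $\zeta_j$ are independent, and $E\zeta_j\zeta_j^{\rm T}\preceq C\mathbf I_D$. Burkholder's inequality bounds the fourth moment of each coordinate by $C$, so $E\|\zeta_j\|^4\le CD^2$. Thus

$$E\Big\|\sum_j(\zeta_j\zeta_j^{\rm T}-E\zeta_j\zeta_j^{\rm T})\Big\|_F^2\le CpD^2,$$

and consequently

$$\|\mathbf P\mathbf E\|_{op}^2=\Big\|\sum_j\zeta_j\zeta_j^{\rm T}\Big\|_{op}=O_P(p+\mathcal K\sqrt p). \tag{A.2}$$

Let $m_j^*\in\mathcal S$ interpolate the components of $m_j$ at the knots, and let $\mathbf F^*$ be the corresponding matrix of regression values. By (C4), $\sup_x\|m_j^*-m_j\|\le C\mathcal K^{-2}$. As $\mathbf P\mathbf F^*=\mathbf F^*$, we get $\|\mathbf P\mathbf F-\mathbf F^*\|_F^2\le Cnp\mathcal K^{-4}$. With (A.1) and (A.2), this gives $\|\tilde{\mathbf F}-\mathbf F^*\|_F^2=O_P(np\delta_n)$. Applying Lemma 3 to each $\tilde m_j-m_j^*$ proves the first assertion.

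Given the $m_j$, the errors and $\mathbf X_1,\dots,\mathbf X_{n-1}$, the $\tilde m_j$ are fixed and $\mathbf X_n$ has density at most $1/\pi_0$. So $\boldsymbol\Delta=\tilde{\mathbf C}(\mathbf X_n)-\mathbf C(\mathbf X_n)$ satisfies $\|\boldsymbol\Delta\|_F^2=O_P(p\delta_n)$. Suppressing the argument $\mathbf X_n$,

$$\tilde{\mathbf M}-\mathbf M=\boldsymbol\Delta\hat{\boldsymbol\Sigma}_x\boldsymbol\Delta^{\rm T}+\boldsymbol\Delta\hat{\boldsymbol\Sigma}_x\mathbf C^{\rm T}+\mathbf C\hat{\boldsymbol\Sigma}_x\boldsymbol\Delta^{\rm T}+\mathbf C(\hat{\boldsymbol\Sigma}_x-\boldsymbol\Sigma_x)\mathbf C^{\rm T}+(\hat{\boldsymbol\Sigma}_0-\boldsymbol\Sigma_{0,n+1}).$$

Now $\|\mathbf M^{-1}\|_{op}\le C$ and $\mathbf C^{\rm T}\mathbf M^{-1}\mathbf C\preceq\boldsymbol\Sigma_x^{-1}\preceq C\mathbf I_q$. The squared $\Sigma$-norm is therefore $O_P(p\delta_n^2)$ for the first term, $O_P(\delta_n)$ for the next two, and $O_P(\xi_n)$ for the last two. □

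The first lemma uses a triangular independence argument with determinants, of the kind familiar from [10].

**Lemma 1** *Let $\nu$ be attainable, fix $l$, and write $x=(u,y)$ with $u=x_l$. There are $y^1,\dots,y^L$, with $L\le\binom{2q+1}q$, such that $v(u,y)\in{\rm span}\{v(u,y^i):i\le L\}$ for all $u$ and $y$.*

**Proof of Lemma 1.** For as long as possible, choose points $(u^i,y^i)$ with

$$v(u^i,y^i)\notin{\rm span}\{v(u^i,y^h):h<i\}. \tag{A.3}$$

It suffices to bound the length $L$ of any such sequence.

By attainability, some finite dimensional $V'\subset V$ has loadings spanning $\mathbb R^q$ at all $L$ points. At each point, the determinant of the loading matrix is a nonzero polynomial on $(V')^q$. We can therefore choose $q$ members of $V$ whose loading matrix is invertible at all $L$ points.

Let these be the rows of a $q\times(q+1)$ matrix $R(x)$, and let $w(x)$ be the vector of its signed maximal minors. Since $Rv=0$, the vector $w(x)$ is a multiple of $v(x)$ everywhere, and a nonzero multiple at the chosen points. By (A.3), the functions $w(\cdot,y^i)$, $i\le L$, are linearly independent.

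Additivity gives $R(u,y)=R'(u)+R''(y)$. Expanding the determinants expresses $w(u,y)$ as a linear combination of the minors of $R''(y)$, including the empty minor, with vector coefficients depending on $u$ only. There are $\sum_i\binom qi\binom{q+1}i=\binom{2q+1}q$ such minors. All the functions $w(\cdot,y)$ thus lie in a space of at most this dimension. □

The second lemma is a form of algebraic shifting, compare [2]. Let $\mathbb N=\{0,1,\dots\}$. An *array* in a box $I_1\times\cdots\times I_q$ is a family $z=(z_{l,i})$ with $z_{l,i}\in I_l$, $i\in\mathbb N$. For $\alpha\in\mathbb N^q$, put $z_\alpha=(z_{1,\alpha_1},\dots,z_{q,\alpha_q})$, and let $z_\alpha^{>l}$ denote its last $q-l$ coordinates.

A *grid minor* is a minor of a matrix with finitely many columns $v(z_\alpha)$, viewed as a function of $z$. We call a continuous $\nu$ *regular* on the box if every grid minor, as a function of one variable $z_{l,i}$ with the others fixed, vanishes identically whenever it vanishes on an interval. An analytic $\nu$ is regular. Applying the definition one variable at a time shows that a grid minor, as a function of any subset of its variables, is either identically zero or nonzero on a dense open set.

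**Lemma 2** *Let $\nu$ be regular on a box, where its range has affine dimension $k$. There are an array $z$ and a set $\Gamma\subset\mathbb N^q$ with the following properties, where $\Gamma_l=\{\alpha\in\Gamma:\alpha_1=\cdots=\alpha_l=0\}$.*

*(a) We have $|\Gamma|=k+1$, the vectors $v(z_\alpha)$, $\alpha\in\Gamma$, are linearly independent, and $\alpha-e_l\in\Gamma$ whenever $\alpha\in\Gamma$ and $\alpha_l\ge1$.*

*(b) For each $l<q$ there is a dense set of $u\in I_1\times\cdots\times I_l$ such that, for all $y$,*

$$v(u,y)\in{\rm span}\{v(u,z_\alpha^{>l}):\alpha\in\Gamma_l\}.$$

**Proof of Lemma 2.** The arrays form a compact metrisable space, and there are countably many grid minors. By Baire's theorem, we can choose $z$ at which every grid minor that is not identically zero is nonzero.

For finite $B\subset\mathbb N^q$, let ${\rm rk}(B)$ be the rank of $\{v(z_\alpha):\alpha\in B\}$. By the choice of $z$, it is the maximum of this rank over all arrays. Shifting the $l$th row of an array shows that

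$${\rm rk}(B+e_l)={\rm rk}(B). \tag{A.4}$$

Order $\mathbb N^q$ lexicographically, with the first coordinate most significant. This is a well-ordering and is preserved by translation. Let $\Gamma$ consist of those $\alpha$ for which $v(z_\alpha)$ is not in the span of the $v(z_\beta)$, $\beta<\alpha$. The selected vectors are independent, and by induction each $v(z_\beta)$ lies in the span of those with $\alpha\le\beta$.

As the array varies, the points indexed by $(i,\dots,i)$, $i=0,\dots,k$, can be any $k+1$ points of the box. These indices therefore have rank $k+1$, which gives $|\Gamma|=k+1$.

If $\alpha\notin\Gamma$, then ${\rm rk}(B\cup\{\alpha\})={\rm rk}(B)$ for some finite set $B$ of predecessors of $\alpha$. By (A.4), $\alpha+e_l\notin\Gamma$. This proves (a).

For (b), take an integer $N$ larger than every coordinate occurring in $\Gamma$, and let $\beta=(0,\dots,0,N,\dots,N)$ begin with $l$ zeros. Every predecessor of $\beta$ also begins with $l$ zeros, so ${\rm rk}(\Gamma_l\cup\{\beta\})=|\Gamma_l|$. The corresponding rank is thus at most $|\Gamma_l|$ for every array.

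Now replace $(z_{1,0},\dots,z_{l,0})$ by $u$, and $(z_{l+1,N},\dots,z_{q,N})$ by $y$. It follows that $v(u,y)$ and the vectors $v(u,z_\alpha^{>l})$, $\alpha\in\Gamma_l$, together have rank at most $|\Gamma_l|$. The latter vectors are independent at $u=(z_{1,0},\dots,z_{l,0})$, and hence, by regularity, for a dense set of $u$. For these $u$ their span contains $v(u,y)$. □

**Lemma 3** *Under (C1), if $\mathcal K^2/n\to0$, then with probability tending to one,*

$$\int_J\|m\|^2dx\le\frac Cn\sum_{t=2}^{n-1}\{(1,\mathbf X_t^{\rm T})m(\mathbf X_{t-1})\}^2\qquad\text{for all }m\in\mathcal S.$$

**Proof of Lemma 3.** Put $g_m(x,x')=(1,x'^{\rm T})m(x)$. The density of $(\mathbf X_{t-1},\mathbf X_t)$ is bounded above and away from zero, so $Eg_m^2\asymp\int\|m\|^2$. The mean of $m$ and its centred components are orthogonal in $L^2(J)$, and each component is linear on intervals of length $1/\mathcal K$. Hence $\sup g_m^2\le C\mathcal K\,Eg_m^2$ on $\mathcal S$. An orthonormal basis $\boldsymbol\psi$ of $\{g_m:m\in\mathcal S\}$, written as a vector, therefore satisfies $\|\boldsymbol\psi\|^2\le C\mathcal K$ pointwise.

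The transition density is at least $\pi_0^2$ times the stationary density. So the transition operator contracts mean-zero functions in $L^2$ by the factor $1-\pi_0^2$. It follows that the lag $h$ autocorrelation of any square integrable function of $(\mathbf X_{t-1},\mathbf X_t)$ is at most $(1-\pi_0^2)^{h-1}$ in modulus. With $\boldsymbol\psi_t=\boldsymbol\psi(\mathbf X_{t-1},\mathbf X_t)$, we obtain

$$E\Big\|\frac1{n-2}\sum_{t=2}^{n-1}\boldsymbol\psi_t\boldsymbol\psi_t^{\rm T}-\mathbf I\Big\|_F^2\le\frac CnE\|\boldsymbol\psi_2\|^4\le\frac{C\mathcal K^2}n\to0,$$

which proves the lemma. □
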